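# The Number of Monotone Percentile Regression Curves in a Random Sample

Claude

*Autonomous unpublished manuscript*

Let a nondecreasing $p$th percentile regression curve be fitted to $n$ independent, identically distributed pairs, and let $\nu_n$ be the number of different curves obtained as $p$ runs through $(0,1)$. It is shown that $E\nu_n\le 2n+o(n)$ uniformly over all joint distributions, and that the constant 2 is best possible. For a fixed distribution with conditional densities, the constant drops to 1. In that case $\nu_n/n\to1$ in mean if either the observation points take finitely many values, or they are continuously distributed and every percentile regression function is nondecreasing.

*AMS subject classifications.* Primary 62G08; Secondary 60D05.

*Key words and phrases.* Monotone regression, percentile curves, breakpoints, greatest convex minorant.

## 1. Introduction

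Let $(T_j,Y_j)$, $j\ge1$, be independent copies of a pair $(T,Y)$. The observation point $T$ lies in $[0,1]$ and has distribution function $G$, and $F_t$ is the distribution function of $Y$ given $T=t$. For $0<p<1$, Casady and Cryer (1976) estimated a nondecreasing $p$th percentile regression function by

$$\hat\xi_{n,p}(T_i)=\max_{r\le T_i}\ \min_{s\ge T_i} Z_p\{Y_j\mid j\le n,\ r\le T_j\le s\}.$$

Here $Z_p$ is the least number at which the empirical distribution function of the indicated responses reaches $p$. Their results concern one fixed $p$. We ask how many different curves the formula produces. Thus $\nu_n$ will denote the number of distinct vectors $(\hat\xi_{n,p}(T_1),\dots,\hat\xi_{n,p}(T_n))$, $0<p<1$.

In a growth study, $\nu_n$ is the number of curves on the complete percentile chart. A sample of $n$ distinct values from one population has exactly $n$ percentiles. In regression, two effects work against each other. One observation can split a pooled group into many groups and so be responsible for many curves. On the other hand, the curve changes only at fractions $p$ with denominator at most $n$, and different observations may produce the same fraction.

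For linear regression quantiles, Portnoy (1991) proved under regularity conditions that the corresponding number is $O_P(n\log n)$. In the monotone case, Mösching and Dümbgen (2020) identified the curves with the percentiles of the isotonic distributional regression estimate; see also Henzi, Ziegel and Gneiting (2021). That estimate consists of $n$ monotone regressions of binary data, and Henzi, Mösching and Dümbgen (2022) described how each arises from the preceding one. Rossellini, Barber, Ren and Soloff (2026) gave a sharp bound, of order $n^{2/3}$, for the number of values of one such regression. It implies $\nu_n=O(n^{5/3})$. Biegert, Resin, Jordan and Lerch (2026) discussed the accumulation of fitted values at simple fractions. We know of no linear bound or limit theorem for $\nu_n$.

Section 2 proves that $E\nu_n\le2n+o(n)$ with no assumption on the law of $(T,Y)$, and that 2 cannot be lowered. It also shows that $E\nu_n\le n+o(n)$ for each law such that the $F_t$ have densities.

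Section 3 supplies the matching lower bound when the $F_t$ have densities, in two models. The first has finitely many populations. In the second, $G$ is continuous and all percentile regression functions are nondecreasing. No smoothness is assumed in either.

## 2. The main results

Put

$$\hat F_i(y)=\min_{r\le T_i}\ \max_{s\ge T_i}\operatorname{Av}\{1(Y_j\le y)\mid j\le n,\ r\le T_j\le s\}, \tag{2.1}$$

where Av denotes the average. As in Mösching and Dümbgen (2020), the definitions show that $\hat\xi_{n,p}(T_i)\le y$ if and only if $\hat F_i(y)\ge p$. The curves for $p<p'$ therefore agree exactly when no $\hat F_i(y)$ lies in $[p,p')$. Hence

$$\nu_n=1+|\mathcal B_n|,\qquad \mathcal B_n=\{\hat F_i(y): i\le n,\ y\in\mathbb R\}\cap(0,1). \tag{2.2}$$

For upper bounds we may assume that $Y$ has a continuous distribution. Indeed, replacing the $Y_j$ by their randomized probability integral transforms only breaks ties, and this can only enlarge $\mathcal B_n$.

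List the observations from left to right in *decreasing* order of $T_j$, with ties in increasing order of $Y_j$. Almost surely this is the increasing order of the independent uniform variables

$$U_j=\psi(T_j,Y_j),\qquad \psi(t,y)=P\{T>t\}+P\{T=t,\ Y\le y\}.$$

We call $U_j$ the *location* of observation $j$, and its rank the *position*. For each $y$, the indicators $1(Y_j\le y)$ form a word of zeros and ones, with partial sums $S(0)=0,S(1),\dots,S(n)$. As $y$ passes $Y_j$, one zero becomes a one. This will be called *step $j$*.

The numbers (2.1) are the slopes of the greatest convex minorant of $S$ (Barlow, Bartholomew, Bremner and Brunk (1972), Chapter 1). Ties in $T$ cause no difficulty: within a tied group the ones precede the zeros, so no vertex of the minorant splits the group.

**DEFINITION 2.1.** Let $H_p(i)=S(i)-pi$. A nonempty interval of positions $(a,b]$ is a *block* of *level* $p$ if $a$ and $b$ are the first and last minimizers of $H_p$. The *own level* of observation $j$ is $\pi_j=\hat F_j(Y_j)$.

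The blocks are the maximal linear pieces of the minorant. Their levels are their proportions of ones, and increase from left to right. A block of positive level begins with a one, and a block of level below 1 ends with a zero. By (2.1), the level at a given position never decreases as $y$ increases.

The qualitative part of the first lemma is contained in Corollary 2.2 of Henzi, Mösching and Dümbgen (2022).

**LEMMA 2.2.** *Suppose a step changes position $x$. Just before the step, let $(a,b]$ be the block containing $x$, let $p$ be its level, and put $H=H_p-H_p(a)$. After the step, every block is either an old block with its old level, or the block containing $x$, or a "side block" $(v',v]$ with $a\le v'<v<x$. If a side block has length $\ell$ and contains $\omega$ ones, then*

$$0\le H(v)<1,\qquad p\ell\le\omega<p\ell+1. \tag{2.3}$$

PROOF. The step adds 1 to $S(i)$ for $i\ge x$. If all minimizers of some $H_q$ are less than $x$ before the step, they remain its minimizers. If all are at least $x$ after the step, they were its minimizers before. This gives the classification.

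On $[a,b]$ the new minorant lies below the chord from $(a,S(a))$ to $(b,S(b)+1)$. So a new vertex $v\in[a,x)$ has $0\le H(v)\le(v-a)/(b-a)<1$. Thus $\omega-p\ell=H(v)-H(v')<1$. Finally, $\omega\ge p\ell$ because levels do not decrease. ∎

**LEMMA 2.3.** *Let $0<\delta<1$. At most $\delta n$ positions ever hold a one while in a block of level at most $\delta$. At most $\delta n$ positions ever hold a zero while in a block of level at least $1-\delta$.*

PROOF. When the word has $k$ ones, let $(0,\rho_k]$ be the union of the blocks of level at most $\delta$. Then $n=\rho_0\ge\dots\ge\rho_n=0$. At that stage $\rho_k$ minimizes $H_\delta$, so $(\rho_{k+1},\rho_k]$ contains at most $\delta(\rho_k-\rho_{k+1})$ ones. These include every position of that interval which is to be counted. Summing over $k$ proves the first assertion. For the second, reverse the word, exchange zeros and ones, and reverse the order of the steps. ∎

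By (2.3), a step can produce many side blocks only if $S$ comes within unit distance of its minorant at many places in one block. We next show that this is unlikely for every distribution. The argument is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the gap estimates of Beier and Vöcking (2006). Here the perturbation moves sample points inside a block without changing the block.

Let $h=\lceil n^{1/10}\rceil$, and call an interval of positions *thick* if it contains at least $h$ ones and at least $h$ zeros. Consider the word just before step $j$, with $(a,b]$ and $H$ as in Lemma 2.2. Let $R_j$ be the largest $r$ for which there are positions $a<v_1<\dots<v_r<b$, all with $H(v_i)<1$, that cut $(a,b]$ into $r+1$ thick intervals. Put $R_j=0$ if there are none. In this section $C$ denotes absolute constants.

**LEMMA 2.4.** *For $n\ge2$, $ER_j\le Ch^{-1/2}\log n$.*

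PROOF. We may take $n$ large. Condition on $(U_j,Y_j)=(u,y)$. The word then comes from one fixed point at $u$ and $n-1$ independent, identically distributed marked points $(U_i,X_i)$, where $X_i=1(Y_i<y)$. We bound $E(R_j;\ p\le\frac12)$, allowing the fixed point either mark. The case $p>\frac12$ then follows by reflecting the locations and exchanging the marks.

Let $\lambda$ be the expected number of random ones. If $\lambda<h/20$, then $ER_j\le n\lambda^h/h!\le n(e/20)^h$, which suffices. Otherwise divide $[0,1]$ into consecutive intervals $I_1,I_2,\dots$, called cells, each with the same expected number $\mu\in[h/20,h/10]$ of random ones. Let $N_c$ be the number of random ones in $I_c$, and put

$$\gamma=\mu^{1/2}\log n,\qquad \sigma=\Big\lfloor \frac{\mu^{1/2}}{8\log n}\Big\rfloor,\qquad \Gamma=\{|N_c-\mu|\le\gamma\text{ for all }c\}.$$

Chernoff's inequality gives $P(\Gamma^c)\le n^{-2}$.

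For $c\ne d$ and $s\le\sigma$, define a *transfer* as follows. Choose $s$ of the random ones in $I_d$ uniformly, and relocate them independently according to the law of $U_i$ given $X_i=1$ and $U_i\in I_c$. Given the original cell counts, the resulting unordered configuration has the conditional law of the sample given the new counts. On $\Gamma$, the ratio of the multinomial probabilities of the new and old counts is

$$\prod_{i=1}^s\frac{N_d-i+1}{N_c+i}\ \ge\ \Big(\frac{\mu-2\gamma}{\mu+2\gamma}\Big)^s\ \ge\ 1-\frac{4\gamma s}{\mu}\ \ge\ \frac12 .$$

Consequently, if the transfer always takes an event $A\subset\Gamma$ into an event $A'$, then

$$P(A)\le2P(A'). \tag{2.4}$$

Let $\alpha$ and $\beta$ be the locations of the first and last points of the block containing $u$. For $\alpha\le z\le\beta$ write $H(z)=\sum_{\alpha\le U_i\le z}(X_i-p)$, the fixed point being included in the sum. If $\alpha\in I_{c_0}$ and $\beta\in I_{d+1}$, put

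$$m_c=\min\{H(z):z\in I_c\cup\dots\cup I_{d-1}\},\qquad c_0<c<d.$$

This is nondecreasing in $c$. Let $B_{c,d}$ be the event that

$$p\le\tfrac12,\qquad \beta\in I_{d+1},\qquad c_0<c<d-1,\qquad\text{and either } c=c_0+1\text{ or }m_{c-1}<1 .$$

Let $A_{c,d}$ be the part of $B_{c,d}\cap\Gamma$ on which $m_{c+1}<1$ and, unless $c=c_0+1$, $H<1$ somewhere in $I_{c-1}$.

On $\Gamma$ a cell contains at most $h/4$ ones. Let $c_i$ be the index of the cell containing the point in position $v_i$. Then successive terms of $c_0,c_1,\dots,c_{R_j},d+1$ differ by at least 3. So if $p\le\frac12$, the event $A_{c_i+1,d}$ occurs for each $0\le i<R_j$. Hence

$$E(R_j;\ \Gamma,\ p\le\tfrac12)\le\sum_{c,d}P(A_{c,d}). \tag{2.5}$$

On $A_{c,d}$, transfer $s$ ones from $I_d$ to $I_c$, where $2\le s\le\sigma$. Both cells lie strictly between $\alpha$ and $\beta$. The function $H$ is nowhere lowered, and is unchanged to the left of $I_c$ and to the right of $I_d$. The block and its level are therefore unchanged. On $I_{c+1},\dots,I_{d-1}$, $H$ rises by exactly $s(1-p)\ge1$. Thus the new configuration lies in

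$$A'_{c,d,s}=B_{c,d}\cap\{s(1-p)\le m_{c+1}<s(1-p)+1\}.$$

A configuration lies in at most four of these events. It determines $d$. The first index at which $m$ is at least 1 must be $c$ or $c+1$, which leaves two choices of $c$. For each of them there are at most two choices of $s$, since $1-p\ge\frac12$.

Summing (2.4) now gives $(\sigma-1)\sum_{c,d}P(A_{c,d})\le8$. The lemma follows from (2.5) and $R_j\le n$. ∎

**THEOREM 2.5.** *For every distribution of $(T,Y)$ and every $n\ge2$,*

$$E(\nu_n-2n)^+\le Cn^{19/20}\log n .$$

PROOF. Take $n$ large. Put $L=n^{4/5}$ and $\delta=h/L$, so that $\delta n\le2n^{3/10}$. Call a block *large* if its length exceeds $n^{2/5}$ and it is either thick or longer than $L$. Blocks that are not large can have at most $n^{4/5}+2hL$ different levels in $(0,1)$.

Let $K_n$ be the number of steps that produce a large side block. At such a step, call every large side block except the rightmost a *surplus* block. We count surplus blocks according to the old level $p$ in Lemma 2.2.

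(a) *Suppose $p\le\delta$.* By (2.3), a large side block has level at most $2\delta$. For $\ell>L$ we have $\omega/\ell<\delta+1/L$, and for a thick block $\omega\le2(\omega-1)<2p\ell$. So a surplus block of positive level and the block following it both have levels in $(0,2\delta]$, and both begin with a one. By Lemma 2.3 there are at most $2\delta n$ choices for each of these two initial positions. There are at most $2\delta n$ choices for $\omega$. All such surplus blocks together have at most $(2\delta n)^3$ positive levels.

(b) *Suppose $p\ge1-2\delta$.* By Lemma 2.3 there are at most $2\delta n$ such steps. Each side block has level below 1, so it ends with one of the at most $2\delta n$ zeros of $(a,b]$. These steps produce at most $(2\delta n)^2$ side blocks.

(c) *Suppose $\delta<p<1-2\delta$.* By (2.3), a side block longer than $L$ has more than $h$ ones and more than $2h-1$ zeros. Every large side block is therefore thick. The right ends of the surplus blocks cut $(a,b]$ into thick intervals, so step $j$ produces at most $R_j$ surplus blocks.

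By Lemma 2.2, each member of $\mathcal B_n$ first appears as an own level or as the level of a side block. We conclude that

$$|\mathcal B_n\setminus\{\pi_1,\dots,\pi_n\}|\le K_n+\sum_{j=1}^nR_j+Cn^{9/10}. \tag{2.6}$$

Since $K_n\le n$, the theorem follows from (2.2) and Lemma 2.4. ∎

The next example shows that nearly every observation can be responsible for two curves.

**EXAMPLE 2.6.** Let $T$ be uniform and $0<\varepsilon<\frac14$. Put $Y=T+1$ if $T<\varepsilon$, $Y=T-1$ if $T>1-\varepsilon$, and $Y=T$ otherwise. Let $B$, $A$ and $m$ be the respective numbers of observations of these three kinds, and suppose $A,B\ge1$. Each of the words $1^A0^{m-k}1^k0^B$, $0\le k\le m$, occurs. For $B<k<m-A$ the word has two blocks, with levels

$$\frac{A}{A+m-k}<\frac12<\frac{k}{k+B}.$$

All these levels are different, so $\nu_n\ge2(m-A-B-1)$. Hence $\liminf_n\nu_n/n\ge2-8\varepsilon$ almost surely.

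Theorem 2.5, this example and Fatou's lemma give the following.

**COROLLARY 2.7.** *With the supremum taken over all distributions of $(T,Y)$,*

$$\lim_{n\to\infty}\ \sup\ E\nu_n/n=2 .$$

When there are conditional densities, the second curve is almost always absent.

**THEOREM 2.8.** *Suppose each $F_t$ has a Lebesgue density $f_t$. Then*

$$E|\mathcal B_n\setminus\{\pi_1,\dots,\pi_n\}|=o(n),$$

*and hence $E(\nu_n-n)^+=o(n)$.*

PROOF. By (2.6) and Lemma 2.4, it suffices to show that $EK_n=o(n)$. Put $h'=2\delta n$. In a given word, call observation $j$ *terminal* if its block is longer than $n^{2/5}$, and the members $i$ of that block with $T_i\le T_j$ include at most $h'$ ones or at most $h'$ zeros. This property depends only on the observation points and the marks.

Suppose step $j$ produces a large side block $(v',v]$ and $R_j=0$. Then $j$ was terminal just before the step. In cases (a) and (b), the whole of $(a,b]$ has at most $h'$ ones or at most $h'$ zeros. In case (c), $(a,v]$ is thick, so $(v,b]$ is not. The latter contains all members of the block with $T_i\le T_j$, because a vertex does not split a tied group.

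Now fix $y$ and $\eta>0$, and mark all $n$ observations by $X_i=1(Y_i\le y)$. Call $i$ *central* if $\eta\le F_{T_i}(y)\le1-\eta$. Apply Chernoff's inequality conditionally on the $T_i$. With probability at least $1-2n^2e^{-h'/4}$, every set $\{i:r\le T_i\le s\}$ with at least $2h'/\eta$ central members contains more than $h'$ ones and more than $h'$ zeros.

On this event each block has fewer than $2h'/\eta$ members that are both central and terminal, as one sees by considering its terminal member with the largest $T_j$. At most $n^{3/5}$ blocks are longer than $n^{2/5}$. By symmetry,

$$P\{1\text{ is central and terminal}\}\le 2h'n^{-2/5}/\eta+o(1)\to0 .$$

Let $g_n(t,y)$ be the probability that observation 1 is terminal when it is placed at $t$ with mark zero and the others are marked as above. Since $\eta$ was arbitrary, $g_n(t,y)1\{0<F_t(y)<1\}\to0$ in $G$-measure for every $y$. Also $0<F_T(Y)<1$ almost surely. Dominated convergence, first in $t$ and then in $y$, gives

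$$Eg_n(T,Y)=\iint g_n(t,y)f_t(y)\,G(dt)\,dy\to0 .$$

Therefore $EK_n/n\le ER_1+Eg_n(T,Y)\to0$. ∎

## 3. A law of large numbers

Throughout this section each $F_t$ has a density. Call observation $j$ *repeated* if $\pi_j=\pi_i$ for some $i$ with $Y_i>Y_j$. The other observations have distinct own levels in $(0,1]$, so by (2.2) there are at most $\nu_n$ of them. In view of Theorem 2.8, $E|\nu_n/n-1|\to0$ will follow from

$$P\{\text{observation 1 is repeated}\}\to0. \tag{3.1}$$

**LEMMA 3.1.** *Suppose $\pi_j=\pi_i=p$ and $Y_i>Y_j$. Let $(a,b]$ and $(a',b']$ be the blocks containing $j$ and $i$ just after their respective steps, and put $e=\min(a,b')$. Then the position of $i$ lies in $(a',e]$, and just after step $i$ both $a'$ and $e$ minimize $H_p$. In particular, $p$ is also the own level of $i$ in the subsample lying strictly to the left of $j$.*

PROOF. Let $H$ and $H'$ be the function $H_p$ after steps $j$ and $i$. Their difference $J=H'-H$ is nondecreasing and jumps at the position $x$ of $i$. Since $H(a)\le H(b')$ and $H'(a)\ge H'(b')$,

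$$J(a)\ge J(b')\ge J(x)>J(x-1).$$

Thus $a\ge x$. If $a<b'$, then $H'(a)=H(a)+J(a)\le H'(b')$, so $a$ minimizes $H'$. The last assertion holds because $a'$ and $e$ remain minimizers when the word is cut off just before $j$. ∎

We begin with finitely many populations, where no ordering of the $F_t$ is needed.

**THEOREM 3.2.** *If each $F_t$ has a density and $T$ takes finitely many values, then $E|\nu_n/n-1|\to0$.*

PROOF. Let there be $k$ populations, each of positive probability. In Lemma 3.1, the intervals $(a,b]$ and $(a',e]$ are disjoint unions of populations. So at most $k$ observations share an own level. If the two intervals have lengths $B$ and $B'$, then $pB$ and $pB'$ are integers, which leaves at most $\gcd(B,B')$ values of $p$.

There are finitely many pairs of disjoint unions, so it suffices to show that $\gcd(B,B')/n\to0$ in probability for each pair. If $\gcd(B,B')\ge\varepsilon n$, then $B/(B+B')$ belongs to a finite set depending only on $\varepsilon$. Given $B+B'$, which tends to infinity, $B$ is binomial with a fixed parameter in $(0,1)$. The probability of this event therefore tends to zero, and (3.1) follows. ∎

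For continuous $G$ we need a uniform version of a standard random walk estimate.

**LEMMA 3.3.** *Let $V_1,\dots,V_m$ be independent, with $|V_i|\le1$, $\operatorname{Var}V_i\ge\eta>0$ and $|EV_i|\le\eta/(2m^{1/2})$. The probability that all their partial sums are nonnegative is at most $(3+4/\eta)m^{-1/2}$.*

PROOF. Put $\ell=m^{1/2}$. Let $\tau$ be the first time the partial sum $\Sigma_k$ leaves $[0,\ell]$, or $m$ if it does not. Before time $\tau$, the conditional mean increment of $\Sigma_k(\ell-\Sigma_k)$ is at most $-\eta/2$. At time $\tau$ this product is at least $-(\ell+1)$. Hence $E\tau\le4\ell/\eta$, and so $E\Sigma_\tau\le2$. Since $\Sigma_\tau\ge-1$, the probability in question is at most

$$P\{\Sigma_\tau>\ell\}+P\{\tau=m\}\le3/\ell+4/(\eta\ell).\qquad ∎$$

**THEOREM 3.4.** *Suppose $G$ is continuous, each $F_t$ has a density, and $F_t(y)$ is nonincreasing in $t$ for every $y$ (equivalently, every percentile regression function is nondecreasing). Then $E|\nu_n/n-1|\to0$.*

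PROOF. Now $U_j=1-G(T_j)$, and $\theta(u,y)=P\{Y_1\le y\mid U_1=u\}$ is nondecreasing in $u$. Given $U_1=u$, the variable $\theta(u,Y_1)$ is uniform. Call $(u,y)$ *$M$-regular* if

$$M^{-1}\le\theta(u,y)\le1-M^{-1},\qquad|\theta(u',y)-\theta(u,y)|\le M|u'-u|\quad\text{for all }u'.$$

A monotone function is differentiable almost everywhere, and $(U_1,Y_1)$ has a joint density. By Fubini's theorem, $(U_1,Y_1)$ is almost surely $M$-regular for some $M$.

Condition on such a value $(u,y)$, with $0<u<1$. Write $\theta=\theta(u,y)$ and $\Delta=n^{-1/3}\log n$, and consider the word just after step 1. By (2.1), $\pi_1$ is at most the largest average over the location intervals $[u',u+n^{-1/3}]$, $u'\le u$. The random marks there have means at most $\theta+Mn^{-1/3}$. With probability tending to one, each such interval contains at least $n^{2/3}/2$ points. Hoeffding's inequality, summed over the number of points, and the symmetric argument for a lower bound give

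$$P\{|\pi_1-\theta|>\Delta\}\to0. \tag{3.2}$$

Let $x_1,x_2,\dots$ be the marks to the right of observation 1, and put $W_p(k)=\sum_{i\le k}(x_i-p)$ for $k\ge0$. Let $\Lambda(p)$ be the largest sum of the quantities (mark $-\,p$) over a nonempty interval of positions ending at observation 1. Suppose the block of observation 1 ends $\kappa$ places to its right. If $\pi_1=p$, then by Definition 2.1, $\kappa$ is the last minimizer of $W_p$ and

$$W_p(\kappa)=\min_kW_p(k)=-\Lambda(p). \tag{3.3}$$

The last minimizer of $W_p$ is nondecreasing in $p$.

*Reduction to a Poisson sample.* Let $E_z$ be the event that all locations in the block of observation 1 are less than $z$. We claim that

$$\lim_{z\uparrow1}\ \liminf_nP(E_z)=1. \tag{3.4}$$

By Fatou's lemma it suffices to prove this given $(u,y)$. Suppose first that $\theta(z_0,y)>\theta$ for some $z_0<1$, and let $z_0<z<1$. By (2.1) and Hoeffding's inequality, the level at the first point beyond $z$ is at least $\theta(z_0,y)-o_P(1)$. Then $P(E_z)\to1$ by (3.2).

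Otherwise the $x_i$ are independent with common mean $\theta$, and their number $N$ satisfies $N/n\to1-u$ in probability. Bounding $\pi_1$ by the largest average over $[u',1]$, $u'\le u$, Kolmogorov's inequality gives $\pi_1\le\theta+O_P(n^{-1/2})$. Take $p=\theta+Kn^{-1/2}$ with $K$ fixed. By Donsker's theorem, the last minimizer of $W_p$, divided by $N$, converges in law to the minimizer on $[0,1]$ of a Brownian motion with linear drift. That minimizer is almost surely unique and less than 1. This proves (3.4).

Let $\mathcal S$ be the set of own levels of the subsample to the left of $U_1$. By Lemma 3.1, if observation 1 is repeated, then $\pi_1\in\mathcal S$. On $E_z$, discarding all observations beyond $z$ changes neither $\pi_1$ nor $\mathcal S$.

The number of other observations retained is binomial with parameters $n-1$ and $z$. Writing $\operatorname{po}_\lambda$ for the Poisson probabilities, its probability at $k$ is

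$$\operatorname{po}_{(n-1)z}(k)\ \frac{\operatorname{po}_{(n-1)(1-z)}(n-1-k)}{\operatorname{po}_{n-1}(n-1)}\ \le\ C(1-z)^{-1/2}\operatorname{po}_{(n-1)z}(k).$$

We may therefore fix $z<1$ and let the other locations form a Poisson process of rate $n-1$ on $[0,z]$. In this model (3.2) and (3.3) remain valid for $u<z$, and it suffices to prove

$$P\{U_1<z,\ \pi_1\in\mathcal S\}\to0. \tag{3.5}$$

*The probability of a given level.* Fix $M$. Let $(u,y)$ be $M$-regular with $u\le z-M^{-1}$. From now on constants may depend on $M$. Put

$$w=n^{-1/3}\log^2n,\qquad\mu=(n-1)w,\qquad m=\lfloor n^{2/3}\log^{-6}n\rfloor .$$

Let $\Omega$ be the event that $(u,u+w]$ contains at most $2\mu$ points and $(u,u+4w]$ contains at least $3\mu$. Then $P(\Omega)\to1$. Given locations satisfying $\Omega$, and for $|p-\theta|\le\Delta$, the first $3\mu$ increments of $W_p$ are independent, with means $O(w)$ and variances $\theta(1-\theta)+O(w)$.

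Take $p_0=\theta-\Delta$ and $m_1=m\lfloor\log n\rfloor$, so that $wm_1^{1/2}\to0$. By the invariance principle, $m_1^{-1/2}\min_{k\le m_1}W_{p_0}(k)$ converges in law to a strictly negative variable, whereas $m_1^{-1/2}\min_{k\le2m}W_{p_0}(k)\to0$ in probability. With (3.2) and the monotonicity of the last minimizer, this yields

$$P\{\kappa<2m\}\to0. \tag{3.6}$$

Now condition also on all data to the left of $u$. This fixes $\mathcal S$ and $\Lambda$ and does not affect the law of $W_p$. Let $p=r/q$ be a fraction in lowest terms with $|p-\theta|\le\Delta$. We show that, for large $n$,

$$P\{\Omega,\ \kappa\ge2m,\ \pi_1=p\}\le C\Big[\frac1\mu+\frac1{q\mu^{1/2}}+\frac{1+\mu/q}{m^{3/2}}\Big]. \tag{3.7}$$

Consider first $\kappa>2\mu$. Let $N_0$ and $N_1$ be the numbers of zeros and ones in $(u,u+w]$. They are independent Poisson variables with means at least $\mu/(2M)$. Let $V$ be the least partial sum, the empty sum included, of the quantities (mark $-\,p$) beyond $u+w$. It is independent of $(N_0,N_1)$. On $\Omega$, (3.3) requires

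$$(1-p)N_1-pN_0=-\Lambda(p)-V .$$

Given $V$, this fixes $N_1$ modulo $r$ and then determines $N_0$. Both Poisson laws are unimodal with largest probability $O(\mu^{-1/2})$. So the equation has probability at most $C\mu^{-1/2}(r^{-1}+\mu^{-1/2})$. Since $r\ge q/(2M)$, this accounts for the first two terms of (3.7).

Next consider $\kappa=k$, where $2m\le k\le2\mu$. Equation (3.3) fixes $pk$ modulo 1, and hence $k$ modulo $q$. At most $1+2\mu/q$ values of $k$ are therefore possible. For each of them, three things must happen:

1. The partial sums of $x_{k+1}-p,\dots,x_{k+m}-p$ are nonnegative.
2. The partial sums of $p-x_k,\dots,p-x_{k-m+1}$ are nonnegative.
3. The sum $x_1+\dots+x_{k-m}$ takes a value determined by $x_{k-m+1},\dots,x_k$.

Given locations satisfying $\Omega$, the three groups of marks are independent. By Lemma 3.3, each of the first two events has probability $O(m^{-1/2})$. The third has conditional probability $O(m^{-1/2})$, because the point probabilities of a sum of independent indicators are at most an absolute constant divided by its standard deviation. This proves (3.7).

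*Summation.* Sum (3.7) over the $p\in\mathcal S\cap(0,1)$ with $|p-\theta|\le\Delta$, and integrate over $y$. The set $\mathcal S$ does not depend on $y$, and $\theta(u,Y_1)$ is uniform. So each $p$ is included with probability at most $2\Delta$.

There are fewer than $q$ fractions in $(0,1)$ with denominator $q$. Separating $q\le n^{1/2}$ from $q>n^{1/2}$, we get

$$\sum_{r/q\,\in\,\mathcal S\cap(0,1)}q^{-1}\le n^{1/2}+|\mathcal S|n^{-1/2}.$$

Since $E|\mathcal S|\le n$, the total contribution is at most

$$C\Delta\Big[\frac n\mu+\Big(\frac n\mu\Big)^{1/2}+\frac{n+\mu n^{1/2}}{m^{3/2}}\Big]=O\Big(\frac1{\log n}\Big)+O(n^{-1/6}\log^{12}n).$$

The events in (3.2) and (3.6), and $\Omega^c$, contribute $o(1)$ by dominated convergence. Letting $n\to\infty$ and then $M\to\infty$ proves (3.5). This gives (3.1) and the theorem. ∎

Monotonicity alone does not give this conclusion.

**EXAMPLE 3.5.** Let $T$ be uniform and $Y=T$. All hypotheses of Theorem 3.4 hold except the existence of densities. Every word consists of zeros followed by ones, so $\mathcal B_n$ is empty and $\nu_n=1$.

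We have not determined whether densities alone imply $\nu_n/n\to1$, nor whether the convergence in Theorems 3.2 and 3.4 is almost sure.
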